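# Optimal Pruning of Event-Based Models for the Resource-Constrained Project Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n$ jobs, Tesch's Disaggregated Position model of the Resource-Constrained Project Scheduling Problem has $\Theta(n^3)$ binary variables, one for each job and each pair of start and end events. We ask how many of them can be deleted and by what factor the optimal makespan then grows in the worst case. We answer this up to constants for deletion rules that are fixed before the instance is known. Deleting all pairs that are more than $k$ events apart costs a factor $\log_2(n/k)\pm O(1)$. On the original $n$ events, the best rule with $m\ge 2n$ variables per job costs a factor $\Theta(\alpha(m,n))$, where $\alpha$ is the inverse Ackermann function. On $2n$ events, $O(n^2/\varepsilon)$ variables guarantee a factor $1+\varepsilon$. For $1/n\le\varepsilon\le1$ this size is optimal for any number of events, and every lossless rule keeps $\Omega(n^3)$ variables.

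## 1 Introduction

An instance of the *Resource-Constrained Project Scheduling Problem* (RCPSP) consists of a set $\mathcal J$ of $n$ jobs with processing times $p_j>0$, acyclic precedence relations $\mathcal P\subset\mathcal J\times\mathcal J$, and resources $\rho\in\mathcal R$ with capacities $R_\rho$. While job $j$ runs, it occupies $r_{j\rho}\le R_\rho$ units of resource $\rho$. The task is to schedule the jobs without interruption, subject to the precedences and capacities, so that the last job ends as early as possible. We denote this minimum makespan by OPT.

The size of the time-indexed model of Pritsker et al. [9] depends on the time horizon. The event-based models of Koné et al. [6] avoid this dependence. Tesch [11] strengthens their LP-relaxations by the *Disaggregated Position Model* (DP), in which a variable $z_{jvw}$ assigns job $j$ to a start event $v$ and an end event $w$; see also [12]. In the experiments of [11], DP suffers from its many binary variables. That article mentions dropping variables with large $w-v$ and names better preprocessing as a possible remedy. A cap on the number of events that a task may span is also common in process scheduling [4, 10]. We are not aware of a worst-case analysis of such a cap as a function of its value, or of a comparison with other ways of deleting variables.

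In this article, we consider all deletion rules that do not depend on the instance data. We determine the loss of the span cap up to an additive constant (Theorem 1). We then determine, up to constant factors, the best trade-off between size and loss, first on the $n$ events of DP (Theorem 2) and then with additional events (Theorem 3). The two trade-offs are very different. With $O(n^2)$ variables, the loss on $n$ events is unbounded, while on $2n$ events it can be made smaller than any fixed percentage.

Several of our tools come from other areas. Span one corresponds to scheduling in shelves, where halving the horizon is known to give logarithmic guarantees, see Augustine et al. [3]. Our lower bound for the span cap resembles the entropy bound for search trees [8]. The inverse Ackermann function governs how few intervals suffice to assemble every interval from few pieces, see Yao [13], Alon & Schieber [1] and, for spanners, Le et al. [7]. Lemmas 1 and 2 are versions of these results, proved here in the form we need. The counting in Theorem 3 is in the spirit of the lower bounds for superpatterns [2] and for labelings of interval graphs [5].

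## 2 MIP Model and Pruning Rules

We write $[N]=\{1,\dots,N\}$ and $(a,c]=\{a+1,\dots,c\}$.

**Disaggregated Position Model (DP)** [11]. We allow any number $N\ge n$ of events, the original model being the case $N=n$. There are event times $t_1,\dots,t_{N+1}\ge0$ and binary variables $z_{jvw}$ for $j\in\mathcal J$ and $1\le v<w\le N+1$. The model minimizes $t_{N+1}$ subject to

$$\sum_{v<w}z_{jvw}=1\qquad\forall j\in\mathcal J,\tag{1}$$

$$p_j\sum_{v\le v'<w'\le w}z_{jv'w'}\le t_w-t_v\qquad\forall j\in\mathcal J,\ v<w,\tag{2}$$

$$\sum_{j\in\mathcal J}\ \sum_{v\le u<w}r_{j\rho}\,z_{jvw}\le R_\rho\qquad\forall u\in[N],\ \rho\in\mathcal R,\tag{3}$$

$$\sum_{v<w:\ w>u}z_{ivw}+\sum_{v<w:\ v\le u}z_{jvw}\le1\qquad\forall (i,j)\in\mathcal P,\ u\in[N].\tag{4}$$

**Stages.** We may assume $t_1=0$. Call $v\in[N]$ a *stage* with duration $d_v=t_{v+1}-t_v$, and identify the pair $(v,w)$ with the interval of stages $\{v,\dots,w-1\}$. An integer solution then consists of durations $d\ge0$ and a nonempty interval $I_j\subseteq[N]$ for every job, such that

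- $d(I_j):=\sum_{v\in I_j}d_v\ge p_j$ for all $j$,
- the jobs whose intervals contain a common stage respect the capacities,
- $I_i$ lies strictly to the left of $I_j$ for all $(i,j)\in\mathcal P$.

Its makespan is $d([N])$. Every solution gives a schedule. Conversely, cutting an optimal schedule at its start times gives a solution of makespan OPT on at most $n$ stages. We may subdivide stages and append empty ones. We may also shrink the intervals and change the durations, provided that the first condition still holds. All our upper bounds are obtained in this way.

**Rules.** A *rule* $Z$ for $n$ jobs and $N$ events consists of a family $\mathcal B_j$ of intervals of $[N]$ for every job $j$. It deletes all variables of $j$ whose interval is not in $\mathcal B_j$. Its *size* $|Z|=\sum_j|\mathcal B_j|$ is the number of remaining binary variables. A rule is *uniform* if all families are equal. Let $\mathrm{OPT}_Z\in(0,\infty]$ be the optimum of the pruned model. The *price* of the rule is

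$$\pi(Z)=\sup\ \mathrm{OPT}_Z/\mathrm{OPT},$$

where the supremum ranges over all instances on the $n$ jobs.

Our lower bounds use instances without resource demands, so that OPT is the length of a longest precedence path. In them we allow processing times zero. This is harmless, since raising zero to $\eta>0$ increases OPT by at most $n\eta$ and does not decrease $\mathrm{OPT}_Z$. Jobs that a construction does not mention have length zero and no precedence relations.

## 3 The Span Rule

The *span rule* $S_k$ is the uniform rule that keeps the variables with $w-v\le k$.

**Theorem 1.** *For all $1\le k\le n\le N$,*

$$\log_2(n/k)-20\ \le\ \pi(S_k)\ \le\ \lceil\log_2(n/k+1)\rceil .$$

Thus the span rule has bounded price only if $k=\Omega(n)$, and then it keeps $\Omega(n^3)$ variables. Additional events do not change this.

*Proof of the upper bound.* Take an optimal solution on $n$ stages, and let $U$ be an interval of at most $(2^h-1)k$ stages. We claim that all $I_j\subseteq U$ can be shrunk to at most $k$ stages, with new durations on $U$ that sum to at most $h\,d(U)$.

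This is clear if $|U|\le k$. Otherwise split $U$ into consecutive parts $L,W,R$ with $|W|=k$ and $|L|,|R|\le(2^{h-1}-1)k$. Replace every $I_j\subseteq U$ that meets $W$ by $I_j\cap W$. Add $d(L)$ to the first stage of $W$ and $d(R)$ to its last stage, so that none of these jobs loses time. The other jobs lie in $L$ or $R$ and are treated by induction. The new total is at most $d(U)+(h-1)(d(L)+d(R))\le h\,d(U)$. Now take $U=[n]$. ∎

*Proof of the lower bound.* We may assume $n\ge17k$. Put $M=\lfloor n/(17k)\rfloor\ge n/(34k)$.

Call $(a,c]\subseteq[M]$ a *test interval* if, for some $i\ge0$, both $a$ and $c$ are multiples of $4^i$ and $0<c-a\le8^{i+1}$. There are at most $\sum_i(M/4^i)\cdot8\cdot2^i=16M$ test intervals. Every interval of length $u>8$ contains a test interval of length at least $u-2u^{2/3}$. To see this, choose $i$ with $8^i\le u<8^{i+1}$ and round both ends inward to multiples of $4^i$.

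The instance has a chain of $Mk$ jobs of length zero, divided into $M$ consecutive groups of $k$ jobs. For every test interval $(a,c]$ there is a job of length $c-a$. It succeeds the first job of group $a+1$ and, if $c<M$, precedes the first job of group $c+1$. This uses at most $17Mk\le n$ jobs. Placing group $g$ at time $g-1$ shows $\mathrm{OPT}\le M$.

Consider a solution under $S_k$. Partition the stages into consecutive regions $Q_1,\dots,Q_M$, where $Q_g$ for $g\ge2$ begins with the first stage of the first job of group $g$. Every region has at least $k$ stages. Hence the job of $(a,c]$ meets at most two consecutive regions, and both have their index in $(a,c]$.

For an interval $U\subseteq[M]$, possibly empty, let $D(U)$ be the total duration of the regions with index in $U$. We show by induction on $y=|U|+2$ that

$$D(U)\ \ge\ F(y):=y\log_2y-14y+15y^{2/3}.\tag{5}$$

The function $F(y)/y$ is convex in $\log y$, and it is negative at $y=2$ and at $y=18^3$. So (5) is trivial for $y\le18^3$.

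For larger $y$, a long test interval in $U$ yields a set $W\subset U$ of two consecutive indices with

$$D(W)\ge|U|-2|U|^{2/3}\ge y-3y^{2/3}.$$

The set $U\setminus W$ consists of two intervals whose parameters sum to $y$. Write them as $\lambda y$ and $(1-\lambda)y$ with $0<\lambda\le1/2$, and let $H$ be the binary entropy function. By induction,

$$D(U)-F(y)\ \ge\ y\,(1-H(\lambda))+15y^{2/3}\big(\lambda^{2/3}+(1-\lambda)^{2/3}-1\big)-3y^{2/3}.$$

The first two terms are nonnegative. If $\lambda\le1/4$, the first is at least $y/6\ge3y^{2/3}$. If $\lambda\ge1/4$, the bracket in the second exceeds $1/5$. This proves (5).

Taking $U=[M]$ gives $\pi(S_k)\ge\log_2M-14\ge\log_2(n/k)-20$. ∎

## 4 Optimal Rules on $n$ Events

For positive integers $h$ and $x$, define

$$A_1(x)=2x,\qquad A_{h+1}(1)=2,\qquad A_{h+1}(x+1)=A_h(A_{h+1}(x)).$$

Thus $A_2(x)=2^x$, and $A_3$ is the tower function. We use the inverse Ackermann function in the form

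$$\alpha(m,n)=\min\{h:\ A_h(\lfloor m/n\rfloor+2)\ge n\}.$$

**Theorem 2.** *Let $N=n\ge5$ and $m\ge2n$.*

*(i) Some uniform rule of size at most $mn$ has price at most $18\,\alpha(m,n)$.*

*(ii) Every rule of size at most $mn$ has price at least $\alpha(m,n)/4-1$.*

*(iii) Some uniform rule of size $O(n^2\log n)$ has price at most $2$. Every rule with price below $3/2$ has size at least $\frac n4\binom{n-3}2$.*

In particular, the best price for size $Cn^2$ tends to infinity with $n$ for every constant $C$. Part (ii) does not follow directly from the bounds in [1, 13]. One badly covered job does little harm, because its processing time can be added to a single stage. Moreover, the model is free to move jobs to other events. We therefore need many nested obstructions that survive such moves.

The functions $A_h(x)$ are nondecreasing in both arguments. They satisfy $A_h(x)\ge2x$ and $A_{h+1}(x+1)\ge2A_{h+1}(x)$. Writing $A_h^{(r)}$ for the $r$-fold iterate, we have

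$$A_h^{(r)}(u)\le A_{h+1}(u+r),\tag{6}$$

$$A_h(Kx)\le A_{h+1}(x)\qquad\text{for }h\ge3,\ x\ge4,\ K\le2^{2^{h+1}-2}.\tag{7}$$

Inequality (6) follows from $u\le A_{h+1}(u)$. For (7), note that $A_4(3)=2^{16}$ and $A_{h+1}(3)=A_{h-1}(A_h(3))\ge2^{A_h(3)}$ for $h\ge3$. Hence $A_{h+1}(3)\ge2^{2^{h+1}}$, and $A_{h+1}(x-1)\ge2^{x-4}A_{h+1}(3)\ge Kx$. Now apply $A_h$.

### 4.1 Sparse Rules

Suppose that every interval of $[n]$ is a disjoint union of at most $H$ members of a family $\mathcal B$. Then the uniform rule $\mathcal B$ has price at most $H$: shrink every $I_j$ to its piece of largest duration and multiply all durations by $H$.

**Lemma 1** (cf. [1, 13])**.** *If $n\le A_h(x)$, there is a family of at most $2hxn$ intervals of $[n]$ such that every interval is a disjoint union of at most $2h-1$ members.*

*Proof.* If $h=1$ or $x=1$, then $n\le2x$ and we take all intervals. Otherwise put $y=A_h(x-1)$ and cut $[n]$ into blocks of $y$ points, the last possibly shorter. We take three kinds of intervals.

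- The family for $(h,x-1)$ inside every block. These have at most $2h(x-1)n$ members in total.
- All prefixes and suffixes of blocks. There are at most $2n$.
- The family for $(h-1,y)$ on the full blocks, each regarded as one point. It exists since $n\le A_{h-1}(y)$, and it has at most $2(h-1)n$ members.

The total is at most $2hxn$. An interval that is not inside one block consists of a suffix, a possibly empty run of full blocks, and a prefix. It needs at most $2+(2h-3)$ members. ∎

*Proof of Theorem 2(i).* Put $h=\alpha(m,n)$ and $x=\lfloor m/n\rfloor+2$. Cut $[n]$ into groups of $8h$ stages, apply Lemma 1 to the full groups, and add all single stages. The family has at most $xn/4+n\le m$ members. Every interval splits into at most $2(8h-1)+2h-1\le18h$ of them. ∎

### 4.2 Separated Trees

Let $\mathcal B$ be a family of intervals of $[n]$. Points $x_1<\dots<x_b$ are *separated* if no member of $\mathcal B$ that lies inside $[x_1,x_b]$ contains two of them. Let $Y_b(D)$ be the least positive integer such that, for all $n\ge Y_b(D)$, every family of at most $Dn$ intervals of $[n]$ has $b$ separated points.

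We use separation through *contraction*. Let $B_1,\dots,B_q$ be disjoint intervals, numbered from left to right. Replace every $J\in\mathcal B$ by $\{i:J\cap B_i\ne\emptyset\}$ and discard empty sets. This gives at most $|\mathcal B|$ intervals of $[q]$. If $|\mathcal B|\le Dq$ and $q\ge Y_b(D)$, we can therefore select $b$ of the $B_i$ with the following property.

> **(S)** Every member of $\mathcal B$ inside the convex hull of the selected intervals meets at most one of them.

**Lemma 2.** *For all integers $b\ge1$ and $D\ge4$ we have $4D\,Y_b(D)\le A_{2b}(D)$.*

*Proof.* For $b=1$ we have $Y_1(D)=1$ and $4D\le2^D$. For the step from $b$ to $b+1$, put

$$\beta_0=1,\qquad\beta_{i+1}=4\beta_i\,Y_b(16D\beta_i).$$

We show $Y_{b+1}(D)\le\beta_{16D}$. This suffices, because $16D\beta_{i+1}\le A_{2b}(16D\beta_i)$ by induction, so that (6) and (7) give

$$16D\beta_{16D}\le A_{2b}^{(16D)}(16D)\le A_{2b+1}(32D)\le A_{2b+2}(D).$$

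Let $n\ge\beta_{16D}$ and $|\mathcal B|\le Dn$. For some $i<16D$, at most $n/16$ members have their length in $(\beta,\gamma]$, where $\beta=\beta_i$ and $\gamma=\beta_{i+1}$. Call a point *free* if it is not the left end of such a member.

Choose $\lfloor n/\gamma\rfloor\ge n/(2\gamma)$ disjoint segments of $\gamma$ points. On average, a segment contains at most $\gamma/8$ non-free points and at most $2D\gamma$ members. After dividing by these two bounds, the sum of the two counts has average at most $2$. Hence some segment contains at most $\gamma/4$ non-free points and at most $4D\gamma$ members.

Cut this segment into $\gamma/(2\beta)$ blocks of $2\beta$ points. At most $\gamma/(4\beta)$ blocks have no free point in their first half. The number $q$ of the remaining blocks therefore satisfies $q\ge\gamma/(4\beta)=Y_b(16D\beta)$, and the segment contains at most $16D\beta q$ members. Contracting these members gives $b$ of the remaining blocks with property (S).

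Let $x_1<\dots<x_b$ be the last points of these blocks, and let $x_0$ be a free point in the first half of the first one. By (S), a member inside $[x_0,x_b]$ contains at most one of $x_1,\dots,x_b$. If it contained $x_0$ and $x_1$, it would start at $x_0$ and have its length in $(\beta,\gamma]$. This is impossible since $x_0$ is free. So $x_0,\dots,x_b$ are separated. ∎

Fix integers $b\ge2$ and $\sigma\ge1$. A *tree of height $0$*, or *leaf*, is an interval of $\sigma$ points. A *tree of height $g\ge1$* is the convex hull of $b$ disjoint trees of height $g-1$, its *children*, that have property (S).

**Lemma 3.** *Let $D\ge4$ be an integer and $n\ge A_{2b+1}(b+4^{b+1}D\sigma)$. Then every family of at most $Dn$ intervals of $[n]$ has a tree of height $b$.*

*Proof.* Put $E=4^{b+1}D$, $y_0=\sigma$ and $y_g=4y_{g-1}Y_b(Ey_{g-1})$. Lemma 2 gives $Ey_g\le A_{2b}(Ey_{g-1})$, and hence $y_b\le A_{2b+1}(b+E\sigma)$ by (6).

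We show for $g=0,\dots,b$ that every family of at most $4^{b-g}Dn$ intervals on $n\ge y_g$ points has a tree of height $g$. The case $g=0$ is clear. For $g\ge1$, put $y=y_{g-1}$ and choose at least $n/(2y)$ disjoint blocks of $y$ points. By Markov's inequality, at least half of them contain at most $4^{b-g+1}Dy$ members. Each such block contains a tree of height $g-1$, because only members inside a tree matter for its definition.

We obtain $q\ge n/(4y)\ge Y_b(Ey)$ disjoint trees of height $g-1$, and the family has at most $Eyq$ members. Contraction selects $b$ of these trees with property (S). ∎

### 4.3 Lower Bounds

Both lower bounds rest on the following fact. If $n-s$ jobs form a chain and there are $n$ stages, then the $i$-th chain job uses only stages in $[i,i+s]$.

*Proof of Theorem 2(ii).* Write $\alpha=\alpha(m,n)$. Since every price is at least one, we may assume $\alpha\ge7$. Put

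$$b=\lfloor(\alpha-3)/2\rfloor\ge2,\qquad x=\lfloor m/n\rfloor+2,\qquad s=\frac{b^b-1}{b-1},\qquad\sigma=s+3.$$

Then $n>A_{2b+2}(x)$. Since $3\le s\le2^{b^2}$, we have

$$b+4^{b+1}s\sigma\le2^{2b^2+2b+4}\le2^{2^{2b+2}-2}.$$

So (7) gives $n\ge A_{2b+1}(b+4^{b+1}sx\sigma)$, and in particular $n>s$.

Call the $s$ jobs with the smallest families *long*, and let $\mathcal B$ be the union of their families. Then $|\mathcal B|\le sm\le sxn$. By Lemma 3 with $D=sx$, the family $\mathcal B$ has a tree of height $b$. It has $b^b$ leaves and $s$ inner nodes.

We now define the instance. The other $n-s$ jobs form a chain. For every leaf $[l,l+s+2]$, chain job $l+1$ has length one, and all other chain jobs have length zero. To every inner node $U=[l,r]$, of height $g$ say, we assign its own long job. This job has length $b^g$, succeeds chain job $l$ and precedes chain job $r-s$. The unit jobs of all $b^g$ leaves below $U$ lie strictly between these two chain jobs. Hence $\mathrm{OPT}=b^b$.

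Consider a solution under the rule. By the fact above, every unit job stays inside its leaf, and the interval $I$ of the long job of $U$ lies inside $U$. Since $I\in\mathcal B$, property (S) shows that $I$ is disjoint from at least $b-1$ children of $U$.

Let $c_gb^g$ be the smallest duration of a node of height $g$. Then $c_0\ge1$ and

$$c_gb^g\ \ge\ b^g+(b-1)\,c_{g-1}b^{g-1}.$$

Thus $c_b\ge\sum_{g=0}^{b}(1-1/b)^g\ge(1-1/e)\,b$. The price is at least $c_b\ge b/2\ge\alpha/4-1$. ∎

*Proof of Theorem 2(iii).* Cut $[n]$ in the middle, take all suffixes of the left half and all prefixes of the right half, and recurse on both halves. Together with the single stages this gives $O(n\log n)$ intervals. Every interval is a disjoint union of at most two of them, so the price is at most $2$.

Now suppose $\pi(Z)<3/2$, and fix a job $j$ and indices $2\le a<c\le n-2$. Let the other $n-1$ jobs form a chain in which jobs $a$ and $c$ have length one and all others have length zero. Let $j$ have length two, succeed chain job $a-1$ and precede chain job $c+1$. Then $\mathrm{OPT}=2$ and $I_j\subseteq[a,c+1]$.

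In a solution of makespan below $3$, the interval $I_j$ meets the intervals of both unit jobs. So it begins in $\{a,a+1\}$ and ends in $\{c,c+1\}$. A member of $\mathcal B_j$ can serve at most four pairs $(a,c)$ in this way. Hence $|\mathcal B_j|\ge\frac14\binom{n-3}2$ for every $j$. ∎

## 5 Optimal Rules with Additional Events

The obstructions of Section 4 need a chain that occupies almost all events. With spare events, a standard dyadic rounding becomes available. The *aligned rule* $L_k$ is the uniform rule that keeps $(a,c]$ if, for some $i\ge0$, both $a$ and $c$ are multiples of $2^i$ and $c-a\le k2^i$. It keeps at most $\sum_ikN/2^i=2Nk$ intervals per job.

**Theorem 3.** *(i) For $N>n$ and $k\ge5$,*

$$\pi(L_k)\le1+\frac{4N}{(k-4)(N-n)}.$$

*(ii) Let $N\ge n\ge3$ and $0\le\varepsilon\le1$. Every rule with price at most $1+\varepsilon$ has size at least $10^{-6}\,n^2\min\{n,1/\varepsilon\}$, where $1/0=\infty$.*

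For $\varepsilon\ge1/n$, choose $N=2n$ and $k=4+\lceil8/\varepsilon\rceil$ in part (i). For smaller $\varepsilon$, keep the full model. It follows that, over all numbers of events, the smallest rule with price at most $1+\varepsilon$ has size

$$\Theta\big(n^2\min\{n,1/\varepsilon\}\big).$$

The case $\varepsilon=0$ shows that every lossless rule has cubic size.

*Proof of (i).* Take an optimal solution on $n$ stages with makespan $T$, and put $s=N-n$. Subdivide stage $v$ into $\lfloor sd_v/T\rfloor+1$ equal parts. This gives at most $N$ stages, each of duration at most $T/s$. Append empty stages until there are exactly $N$. Then add

$$\delta=\frac{4T}{(k-4)s}$$

to every duration. The makespan becomes $T+N\delta$, which is the claimed bound.

Intervals of at most $k$ stages belong to $L_k$. For an interval of $\ell>k$ stages, let $i$ be minimal with $\ell\le k2^i$, so that $2^i<2\ell/k$. Round both ends inward to multiples of $2^i$. This removes fewer than $4\ell/k$ stages and leaves a nonempty interval of $L_k$. The removed stages originally lasted at most $4\ell T/(ks)$ in total. The remaining stages have gained at least $\ell(1-4/k)\delta=4\ell T/(ks)$. So every job still fits. ∎

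*Proof of (ii).* Put

$$b=\min\{\lfloor n/3\rfloor,\lfloor1/\varepsilon\rfloor\},\qquad q=\lfloor n/(3b)\rfloor,\qquad M=qb.$$

Then $n/6\le M\le n/3$ and $b\ge\frac16\min\{n,1/\varepsilon\}$. Call the $M$ jobs with the smallest families *middle jobs*. Give each of them its own *head job* and *tail job* from among the others.

*The instances.* Distribute the middle jobs over $q$ ordered *phases* of $b$ jobs each. Choose numbers $a_j$ and $c_j$ such that both $j\mapsto a_j$ and $j\mapsto c_j$ are bijections from every phase to $[b]$. There are $M!\,(b!)^q$ such choices.

The head of $j$, the job $j$ and its tail form a chain with lengths $a_j$, $3b-a_j-c_j$ and $c_j$. All tails of a phase precede all heads of the next phase. Thus $\mathrm{OPT}=3M$.

For each instance, fix a solution under the rule with makespan at most $(1+\varepsilon)3M$. Let phase $\varphi$ extend from the earliest start event of its heads, at time $\tau_\varphi$, to the latest end event of its tails, at time $\tau_\varphi+3b+x_\varphi$. Then $x_\varphi\ge0$. The phases do not overlap, so

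$$\sum_\varphi x_\varphi\le3\varepsilon M\le3q.$$

If the middle job $j$ of phase $\varphi$ uses the events $(v_j,w_j)$, then its chain forces

$$a_j\le t_{v_j}-\tau_\varphi\le a_j+x_\varphi,\qquad c_j\le\tau_\varphi+3b+x_\varphi-t_{w_j}\le c_j+x_\varphi.\tag{8}$$

*The encoding.* The *code* of an instance consists of the pairs $(v_j,w_j)$ of its middle jobs and the integers $y_\varphi=\lfloor x_\varphi\rfloor$. There are at most $\binom{4q}q\le16^M$ possible vectors $y$. So the number of codes is at most $16^M\prod_j|\mathcal B_j|$, where the product ranges over the middle jobs.

We bound the number of instances with a given code. Sort the middle jobs by $v_j$, breaking ties by index. The phases are the consecutive groups of $b$ jobs in this order, so the code determines them.

Within phase $\varphi$, the inequality $a_j>a_i+y_\varphi$ implies $a_j>a_i+x_\varphi$, and hence $v_j>v_i$ by (8). Therefore $a_j$ differs by at most $y_\varphi$ from the rank of $j$ in its phase. The same holds for $c_j$ and the rank by decreasing $w_j$. By the inequality of arithmetic and geometric means, a code belongs to at most

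$$\prod_\varphi(2y_\varphi+1)^{2b}\le7^{2M}$$

instances.

*The count.* Comparing instances and codes gives

$$\prod_j|\mathcal B_j|\ \ge\ \frac{M!\,(b!)^q}{784^M}\ \ge\ \Big(\frac{Mb}{784\,e^2}\Big)^M.$$

Hence some middle job has $|\mathcal B_j|\ge nb/35000$. The same bound holds for each of the at least $2n/3$ other jobs, since their families are no smaller. The total exceeds $10^{-6}\,n^2\min\{n,1/\varepsilon\}$. ∎

## 6 Comparison of the Rules

Table 1 collects the results. The span rule and the aligned rule on $2n$ events both have $O(n^2k)$ variables. For fixed $k\ge5$, the price of the first grows logarithmically with $n$, while the price of the second is at most $1+8/(k-4)$ for all $n$.

**Table 1.** Size and worst-case price of the rules

| rule | events | binary variables | price |
|---|---|---|---|
| full DP | $n$ | $\Theta(n^3)$ | $1$ |
| span rule, $k\le n$ | $n$ | $\Theta(n^2k)$ | $\log_2(n/k)\pm O(1)$ |
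| best rule for $m\ge2n$ | $n$ | at most $mn$ | $\Theta(\alpha(m,n))$ |
| aligned rule, $k\ge5$ | $2n$ | at most $4n^2k$ | at most $1+8/(k-4)$ |

The upper bounds hold for arbitrary precedences and resources, and the lower bounds already hold without resources. The lower bounds do not cover preprocessing that reads the instance, for example to derive a safe span for each job. We have not optimized the constants, and we make no claim about solver running times. On $n$ events, the smallest price that is attainable with $o(n^3)$ variables lies between $3/2$ and $2$ by Theorem 2(iii). Its exact value remains open.
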